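# Optimal reconstruction of a FitzHugh–Nagumo network from its mean potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ noisy FitzHugh–Nagumo neurons in mean-field interaction, each with its own parameters, when the only available signal is the average membrane potential during one trial. We first show that, under a random on/off current of arbitrarily small amplitude, the limiting average determines the joint law of the potential, the hidden recovery variable and the parameters, including coupling and noise. We then analyse a minimum distance estimator. It recovers a compactly supported joint law at the rate $\log\log N/\log N$ in Wasserstein distance. This rate is minimax, even among estimators that see the potential of every neuron. In a homogeneous network, the parameters are estimated at the rate $N^{-1/2}$ if the initial law is known, and at this rate up to a logarithmic factor if it is not. The density of the state at positive times is estimated at a polynomial rate.

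**Contents.** 1. Introduction. 2. Main results. 3. Proofs. References.

## 1. Introduction

### 1.1. Setting

The potentials $X^i$ and recovery variables $Y^i$ of $N$ electrically coupled FitzHugh–Nagumo neurons solve, for $t\in[0,T]$,

$$
\begin{cases}
dX^i_t=\big(X^i_t-\tfrac13(X^i_t)^3-Y^i_t+I_i+\eta u(t)-\lambda_i(X^i_t-\bar X^N_t)\big)dt+\sigma_i\,dB^i_t,\\[2pt]
dY^i_t=(c_iX^i_t+a_i-b_iY^i_t)\,dt,
\end{cases}
\tag{1}
$$

where $\bar X^N=N^{-1}\sum_iX^i$, the $B^i$ are independent Brownian motions, and $\eta u(t)$ is a current applied by the experimenter. For the model and its mean-field limit, see Baladron *et al.* [2] and Mischler *et al.* [12].

Fonte Sanchez and Hoffmann [9] proposed to estimate this model from population averages. For identical neurons and a constant current, they obtain the rate $N^{-1/2}$ for the six parameters. Their estimator needs the time courses of many joint moments of $(X,Y)$, and it presupposes that a matrix of such moments is invertible. But $Y$ is a phenomenological variable that cannot be recorded, and a population electrode does not deliver higher moments of $X$. The natural macroscopic signal is the single curve $\bar X^N$. We ask how much of the network can be recovered from it.

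There are reasons to expect very little. The moment equations do not close. For identical neurons, the coupling cancels from the equation for $\bar X^N$, and the noise disappears from it as $N\to\infty$. Without the cubic term, the limiting mean would not depend on $\lambda$ or $\sigma$ at all. Even with the cubic term, some stimulation is needed: if $u=0$, $a=I=0$ and the initial law is symmetric, then the limiting mean vanishes for all $b,c,\lambda,\sigma$.

### 1.2. Main results

We prove three things.

**1)** Under a random two-valued stimulus, the limiting mean potential on any interval $[0,T]$ determines the law $\Pi$ of initial states and parameters across the population. The only ambiguity is a translation of $Y$, which no recording of potentials can resolve. The reconstruction is quantitatively stable.

**2)** A minimum distance estimator based on $\bar X^N$ recovers a compactly supported $\Pi$ at the rate $\log\log N/\log N$. Neither another stimulus nor the observation of all $N$ potentials improves this rate.

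**3)** For identical neurons, $\bar X^N$ gives the parameters at the rate $N^{-1/2}(\log N)^A$ when the initial law is unknown. When it is known, all six parameters of [9] are estimated at the rate $N^{-1/2}$. No identifiability or invertibility condition is assumed. The joint density of $(X_t,Y_t)$, which is the other target of [9], is estimated at a polynomial rate.

Point **1)** belongs to nonlinear observability, from which we borrow the use of iterated derivatives of the output and of the Chen–Fliess expansion [8, 11]. The closest result is due to Chen [5]. By a Lie algebra argument, he recovers the states and the population density of a deterministic, non-interacting Bloch ensemble from its exact aggregate responses to all inputs. Zeng *et al.* [19] treat linear ensembles whose whole output distribution is observed. The idea that one generic input can replace all inputs is Sussmann's [17]; see also Sontag and Wang [16] and Boullé *et al.* [3]. Statistical rates require a quantitative form of this idea that is uniform over an infinite-dimensional class. We prove one in Proposition 12.

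The rate in **2)** is the one found by Wu and Yang [18] for a compactly supported mixing law in a Gaussian location mixture. Our lower bound reduces to their setting and uses the same moment matching argument. The main point is the upper bound: averaging the $N$ trajectories into one costs only a constant factor.

Regarding **3)**, the existing theory uses particle-level data. It observes all trajectories [6, 7], one component of each trajectory [1], or one particle over a long time [13, 15]. Ratas and Pyragas [14] fit parameters to the mean potential numerically, for networks whose limit is a low-dimensional ODE. We know of no earlier identifiability theorem or convergence rate for (1) observed through $\bar X^N$.

The proof has two ingredients. First, commutators of the stimulus with the cubic drift generate the dilation $x\partial_x$, which separates the generator into its homogeneous parts. As a result, every moment of order $k$ of $\Pi$, in suitable coordinates, is a linear combination of output derivatives of order $O(k)$. Second, a short random pulse train detects a discrepancy in these derivatives with appreciable probability. At accuracy $\varepsilon$, only $\exp((\log\frac1\varepsilon)^C)$ networks have to be told apart, so a polylogarithmic number of consecutive pulses separates them all.

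## 2. Main results

### 2.1. Model and assumptions

Fix $T>0$ and a known amplitude $\eta\ne0$. We write $\|\cdot\|_t$ for the supremum norm on $[0,t]$, $\|\cdot\|=\|\cdot\|_T$, $\Pi(f)=\int f\,d\Pi$, and $\mathcal W_1$ for the Wasserstein distance.

The substitution $(Y^i,I_i,a_i)\to(Y^i-I_i,\,0,\,a_i-b_iI_i)$ leaves all potentials unchanged. We therefore normalise $I_i=0$. A neuron is then described by $\xi=(x,y,\theta)$, where $(x,y)$ is its initial state and $\theta=(a,b,c,\lambda,\sigma)$. For $R\ge2$, let

$$
\Theta_R=\{\theta:\ |a|,|b|,|\lambda|\le R,\quad R^{-1}\le c,\sigma\le R\}.
$$

**Assumption 1.** *The vectors $\xi_i=(X^i_0,Y^i_0,\theta_i)$ are i.i.d. and independent of the $B^i$. Their law $\Pi$ belongs to the set $\mathcal P_R$ of probability measures on $\mathbb R^2\times\Theta_R$ with $\int\exp((x^2+y^2)/R^2)\,d\Pi\le8$.*

We use the following submodels.

- $\mathcal K_R\subset\mathcal P_R$ consists of the laws supported in $[-R,R]^2\times\Theta_R$.
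- $\mathcal P^{\rm hom}_R$ and $\mathcal K^{\rm hom}_R$ consist of the laws in these classes under which $\theta$ is a constant $\theta(\Pi)$.
- In the *parametric model*, the law $\mu_0$ of $(X_0,Y_0)$ before normalisation is known and satisfies the moment condition above. The unknown is $\vartheta=(I,\theta)\in[-R,R]\times\Theta_R$. The normalised law $\Pi_\vartheta\in\mathcal P_{2R^2}$ is that of $(X_0,Y_0-I,a-bI,b,c,\lambda,\sigma)$.

**Assumption 2.** *For each $n\in\{2,4,8,\dots\}$, the stimulus is defined on the window $[1/n,2/n)$ as follows. From time $1/n$, it takes the values $1,0,1,0,\dots$ on $n$ consecutive intervals with lengths uniform on $[0,n^{-2}]$. It is $0$ at all other times. All the lengths are independent of each other and of the network.*

The stimulus is drawn once and is known to the statistician. It does not depend on $N$, $R$ or $T$. All risks are computed conditionally on $u$.

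The mean-field limit of (1) is

$$
\begin{cases}
dX_t=\big(X_t-\tfrac13X_t^3-Y_t+\eta u(t)-\lambda(X_t-m^\Pi_t)\big)dt+\sigma\,dB_t,\\[2pt]
dY_t=(cX_t+a-bY_t)\,dt,\qquad m^\Pi_t=\mathbb E[X_t],\qquad (X_0,Y_0,\theta)\sim\Pi .
\end{cases}
\tag{2}
$$

We denote by $\Pi_t$, or $\Pi^u_t$, the law of $(X_t,Y_t,\theta)$, and by $\mu_t$ the law of $(X_t,Y_t)$. It is convenient to use the coordinates

$$
\zeta=(\zeta_1,\dots,\zeta_7)=(x,\ y,\ c,\ ac,\ bc,\ \sigma^2,\ \lambda\sigma^2).
$$

The map $\xi\mapsto\zeta$ is bi-Lipschitz from $\mathbb R^2\times\Theta_R$ onto its image.

### 2.2. Probabilistic results

#### The mean potential determines the network

**Theorem 3.** *Under Assumption 2, almost every $u$ has the following property. For all $T>0$, $R\ge2$ and $\Pi,\Pi'\in\mathcal P_R$, if $m^\Pi=m^{\Pi'}$ on $[0,T]$, then $\Pi=\Pi'$.*

#### Stability

**Theorem 4.** *Fix $R$, $T$, a time $t_0\in(0,T]$, a polynomial $p$ in $(\zeta_3,\dots,\zeta_7)$, and the law $\mu_0$ of the parametric model. There are $A>0$, $\gamma\in(0,1]$ and, for almost every $u$, a constant $C_u$ such that the following estimates hold whenever $0<\varepsilon\le1/16$ and $\|m^\Pi-m^{\Pi'}\|\le\varepsilon$.*

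*(i) If $\Pi,\Pi'\in\mathcal P_R$, then*
$$|\Pi(p)-\Pi'(p)|\le C_u\,\varepsilon\,(\log\tfrac1\varepsilon)^A .$$
*On $\mathcal P_R^{\rm hom}$, the same bound holds for $|\theta(\Pi)-\theta(\Pi')|$.*

*(ii) If $\Pi,\Pi'\in\mathcal K_R$, then*
$$\mathcal W_1(\Pi,\Pi')\le C_u\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

*(iii) If $\Pi=\Pi_\vartheta$ and $\Pi'=\Pi_{\vartheta'}$, then $|\vartheta-\vartheta'|\le C_u\,\varepsilon$.*

*(iv) If $\Pi,\Pi'\in\mathcal K^{\rm hom}_R$, then $\mu_{t_0}$ and $\mu'_{t_0}$ have densities, and $\|\mu_{t_0}-\mu'_{t_0}\|_{L^1(\mathbb R^2)}\le C_u\,\varepsilon^\gamma$.*

### 2.3. Statistical results

#### Minimum distance estimation

We observe a continuous curve $V^N$ with $\mathbb E\|V^N-\bar X^N\|\le RN^{-1/2}$. This covers the exact observation $V^N=\bar X^N$ and allows for measurement error.

Given one of the models $\mathcal M$ above, fix a sequence in $\mathcal M$ whose mean curves are dense in $\{m^\Pi:\Pi\in\mathcal M\}$. Let $\widehat\Pi_N$ be its first element such that

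$$
\|m^{\widehat\Pi_N}-V^N\|\le\inf_{\Pi'\in\mathcal M}\|m^{\Pi'}-V^N\|+N^{-1}.
$$

No smoothing parameter is involved. We write $\widehat\theta_N$, $\widehat\vartheta_N$ and $\widehat\mu^N_{t_0}$ for the plug-in estimators.

**Theorem 5 (Upper bounds).** *Under Assumptions 1 and 2, and with the notation of Theorem 4, for almost every $u$ there is $C_u$ such that, for all $N\ge16$,*

$$
\begin{aligned}
&\sup_{\mathcal P_R}\mathbb E|\widehat\Pi_N(p)-\Pi(p)|+\sup_{\mathcal P^{\rm hom}_R}\mathbb E|\widehat\theta_N-\theta(\Pi)|\le C_u\frac{(\log N)^A}{\sqrt N},\\
&\sup_{\mathcal K_R}\mathbb E\,\mathcal W_1(\widehat\Pi_N,\Pi)\le C_u\frac{\log\log N}{\log N},\\
&\sup_{\vartheta}\mathbb E|\widehat\vartheta_N-\vartheta|\le \frac{C_u}{\sqrt N},
\qquad\quad
\sup_{\mathcal K^{\rm hom}_R}\mathbb E\|\widehat\mu^N_{t_0}-\mu_{t_0}\|_{L^1}\le C_uN^{-\gamma/2}.
\end{aligned}
$$

*In each term, $\mathcal M$ is the model over which the supremum is taken.*

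#### Optimality

**Theorem 6 (Lower bounds).** *There is $C$ such that, for all large $N$ and every measurable $u:[0,T]\to[0,1]$,*

$$
\inf_{\widehat\Pi}\sup_{\mathcal K^{\rm hom}_R}\mathbb E\,\mathcal W_1(\widehat\Pi,\Pi)\ge\frac{\log\log N}{C\log N},
\qquad
\inf_{\widehat\vartheta}\sup_\vartheta\mathbb E|\widehat\vartheta-\vartheta|\ge\frac1{C\sqrt N}.
$$

*The infima are over all estimators based on the $N$ trajectories $(X^1,\dots,X^N)$. The first bound also holds for estimating the $\theta$-marginal of $\Pi$ over $\mathcal K_R$, and the second for estimating $\theta(\Pi)$ over $\mathcal P_R^{\rm hom}$.*

The logarithm cannot be dropped from the first estimate of Theorem 4(i), whatever the stimulus.

**Proposition 7.** *Let $p=(ac)^2$ and let $u:[0,T]\to[0,1]$ be measurable. There are arbitrarily small $\varepsilon>0$ and $\Pi,\Pi'\in\mathcal K_R$ with $\|m^\Pi-m^{\Pi'}\|\le\varepsilon$ and $|\Pi(p)-\Pi'(p)|\ge C^{-1}\varepsilon(\log\frac1\varepsilon)^{1/4}$.*

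We do not determine the best exponents $A$ and $\gamma$, nor whether a logarithm is needed on $\mathcal P^{\rm hom}_R$. The constants given by the proofs are large, and we do not address the computation of $\widehat\Pi_N$.

## 3. Proofs

Constants $C$ may change from line to line. They depend only on $R,T,\eta$ and, where relevant, on $p$ and $t_0$.

### 3.1. Preparation for the proofs

#### Estimates on the dynamics

For $\xi\in\mathbb R^2\times\Theta_R$, a bounded measurable $g$, and a continuous path $B$ starting at $0$, consider the equation for $Z=(X,Y)$:

$$
dX=\big((1-\lambda)X-\tfrac13X^3-Y+g\big)dt+\sigma\,dB,\qquad dY=(cX+a-bY)\,dt,\qquad Z_0=(x,y).
\tag{3}
$$

**Lemma 8.** *Equation (3) has a unique solution, and*

$$
\|Z\|_t\le C\Big(|\xi|+\|B\|+\int_0^t|g|\Big).
\tag{4}
$$

*This remains true for arbitrary $a\in\mathbb R$. If $Z'$ corresponds to $(\xi',g',B)$ and $S=1+\|Z\|+\|Z'\|+\|B\|$, then*

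$$
\|Z-Z'\|_t\le C\Big(|\xi-\xi'|S^3+\int_0^t|g-g'|\Big).
\tag{5}
$$

*Proof.* With $U=X-\sigma B$, (3) becomes a locally Lipschitz ODE. When $|U|>\sigma\|B\|$, the variables $X$ and $U$ have the same sign, so the cubic term decreases $|U|$. Hence $f=\max(|U|,\sigma\|B\|)+|Y|$ satisfies $\dot f\le Cf+|g|+|a|$ almost everywhere. Gronwall's lemma gives (4) and global existence.

Next, write $X^3-X'^3=Q\,(U-U')+Q\,(\sigma-\sigma')B$, where $Q=X^2+XX'+X'^2\in[0,3S^2]$. The first term contributes a nonpositive quantity to the derivative of $|U-U'|$. Thus $f=|U-U'|+|Y-Y'|$ satisfies $\dot f\le Cf+C|\xi-\xi'|S^3+|g-g'|$, which gives (5). ∎

**Lemma 9.** *Let $\Pi,\Pi'\in\mathcal P_R$ and let $u,u'$ be measurable with values in $[0,1]$. Then (1) has a unique solution, and (2) has a unique solution with bounded mean. Moreover, for every monomial $f$ in $\xi$ of degree $k\ge1$:*

*(a) $|\Pi^u_t(f)|\le(Ck)^k$.*

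*(b) If $\|u-u'\|_{L^1}\le h$ and $\Pi,\Pi'$ have a coupling with $|\xi-\xi'|\le h$ almost surely, then $|\Pi^u_t(f)-\Pi'^{u'}_t(f)|\le h(Ck)^k$.*

*(c) $\mathbb E\|\bar X^N-m^\Pi\|\le CN^{-1/2}$.*

*Proof.* For a bounded function $m$, let $\Gamma m=\mathbb E[X]$, where $X$ solves (3) with $g=\eta u+\lambda m$. By (5), $\|\Gamma m-\Gamma m'\|_t\le C\int_0^t|m-m'|$, so $\Gamma$ has a unique fixed point. Replacing the expectation by the empirical average gives the same conclusion for (1), path by path.

By (4) and Gronwall's lemma, $\|m^\Pi\|\le C$. Hence $\|Z\|\le C(1+|\xi|+\|B\|)$ is uniformly sub-Gaussian, which gives (a).

For (b), taking expectations in (5) and applying Gronwall's lemma bounds the difference of the two means by $Ch$. Then $\|Z-Z'\|\le ChS^3$, and the mean value theorem concludes.

For (c), let $\tilde Z^i$ solve (2) with $(\xi_i,B^i)$. By (5) and Gronwall's lemma,

$$
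\|\bar X^N-m^\Pi\|\le C\Big\|N^{-1}\sum_i\tilde X^i-m^\Pi\Big\|.
$$

The process on the right is the sum of a centred average of initial values, the time integral of a centred average of i.i.d. drifts, and $N^{-1}\sum_i\sigma_iB^i$. By (a) and Doob's inequality, each has expected supremum at most $CN^{-1/2}$. ∎

#### Moments as derivatives of the output

Let $\mathcal A$ be the polynomial algebra in symbols $\langle f\rangle$, one for each nonconstant monomial $f$ in $\xi$. We extend $\langle\cdot\rangle$ linearly, with $\langle1\rangle=1$. An element $\Phi\in\mathcal A$ is evaluated at $\Pi$ by substituting $\Pi(f)$ for $\langle f\rangle$.

Let $D$ be a differential operator in $(x,y)$ with coefficients polynomial in $\xi$, such that $D1=0$. It defines a derivation $\widehat D$ of $\mathcal A$ by $\widehat D\langle f\rangle=\langle Df\rangle$. Checking on the generators shows that $[\widehat D,\widehat{D'}]=\widehat{[D,D']}$. Set

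$$
\begin{gathered}
\mathsf L=\big((1-\lambda)x-\tfrac13x^3-y\big)\partial_x+(cx+a-by)\partial_y+\tfrac12\sigma^2\partial_x^2,\qquad
\mathcal C=\langle x\rangle\,\widehat{\lambda\partial_x},\\
\mathcal L_0=\widehat{\mathsf L}+\mathcal C,\qquad \mathcal L_1=\mathcal L_0+\eta\,\widehat{\partial_x}.
\end{gathered}
$$

If $u$ takes values in $\{0,1\}$, Itô's formula and the product rule give

$$
\Phi(\Pi^u_t)=\Phi(\Pi)+\int_0^t(\mathcal L_{u(s)}\Phi)(\Pi^u_s)\,ds,\qquad\Phi\in\mathcal A.
\tag{6}
$$

For a binary word $w=w_1\cdots w_l$ of length $|w|=l$, define $\Phi_w=\mathcal L_{w_1}\cdots\mathcal L_{w_l}\langle x\rangle$. In particular, $\Phi_\emptyset(\Pi_t)=m^\Pi_t$.

**Lemma 10.** *For every multi-index $\alpha\in\mathbb N^7\setminus\{0\}$, there are real numbers $\beta_w$ such that*

$$
\langle\zeta^\alpha\rangle=\sum_{|w|\le C|\alpha|}\beta_w\Phi_w,\qquad\sum_w|\beta_w|\le C^{|\alpha|}.
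$$

*Proof.* Let $\mathfrak g$ be the real Lie algebra generated by $\mathcal L_0$ and $\mathcal L_1$. We omit the hats, and we repeatedly use the identity

$$
[D,\mathcal C]=\langle Dx\rangle\,\lambda\partial_x+\langle x\rangle\,[D,\lambda\partial_x].
\tag{7}
$$

*Step 1)* We have $\partial_x\in\mathfrak g$. By (7), $[\partial_x,\mathcal C]=\lambda\partial_x$, and therefore

$$
[\partial_x,\mathcal L_0]=(1-x^2)\partial_x+c\partial_y,\qquad[\partial_x,[\partial_x,\mathcal L_0]]=-2x\partial_x .
$$

Thus $x\partial_x\in\mathfrak g$. By (7), it commutes with $\mathcal C$. Put $\mathcal Z=-\lambda x\partial_x+(a-by)\partial_y+\mathcal C$, so that

$$
\mathcal L_0-x\partial_x=-\tfrac13x^3\partial_x+cx\partial_y+\mathcal Z-y\partial_x+\tfrac12\sigma^2\partial_x^2 .
$$

The five terms on the right are eigenvectors of $[x\partial_x,\cdot\,]$, with the distinct eigenvalues $2,1,0,-1,-2$. Each of them therefore lies in $\mathfrak g$.

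*Step 2)* The relations

$$
\begin{gathered}
[\partial_x,x^3\partial_x]=3x^2\partial_x,\qquad[\partial_x,cx\partial_y]=c\partial_y,\qquad[y\partial_x,x^2\partial_x]=2xy\partial_x,\\
[c\partial_y,xy\partial_x]+[y\partial_x,cx\partial_y]=cy\partial_y
\end{gathered}
$$

show that $x^2\partial_x$, $c\partial_y$ and $cy\partial_y$ lie in $\mathfrak g$. By (7), $\mathcal C$ commutes with $cy\partial_y$, $c\partial_y$ and $\sigma^2\partial_x^2$. Hence

$$
[\mathcal Z,cy\partial_y]=ac\,\partial_y,\qquad[\mathcal Z,c\partial_y]=bc\,\partial_y,\qquad[\mathcal Z,\sigma^2\partial_x^2]=2\lambda\sigma^2\partial_x^2 .
$$

So $\mathfrak g$ contains the seven operators

$$
x^2\partial_x,\quad y\partial_x,\quad\zeta_3\partial_y,\quad\zeta_4\partial_y,\quad\zeta_5\partial_y,\quad\zeta_6\partial_x^2,\quad\zeta_7\partial_x^2 .
$$

*Step 3)* Let $r=\alpha_2+\dots+\alpha_5$ and $s=\alpha_1+r+2\alpha_6+2\alpha_7\ge1$. Apply these operators to $x$ in the order listed, respectively $s-1,\ r,\ \alpha_3,\dots,\alpha_7$ times. The result is a positive integer multiple of $\zeta^\alpha$, and at most $4|\alpha|$ operators have been used. Each of the seven is a fixed linear combination of products of $\mathcal L_0$ and $\mathcal L_1$. Expanding proves the lemma. ∎

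#### Differences of two networks

Fix $C_0\ge1$ such that Lemma 9(a) and (b) hold with the constant $C_0/2$. Let $\mathcal D$ be the set of triples $d=(\Pi,\Pi',h)\in\mathcal P_R^2\times(0,\infty)$ such that

$$
|\Pi^u_t(f)-\Pi'^u_t(f)|\le h(C_0k)^k
$$

for all binary $u$, all $t\le T$ and all monomials $f$ of degree $k\ge1$. Every triple $(\Pi,\Pi',1)$ lies in $\mathcal D$. Other values of $h$ are used only for Theorem 4(iii). Define

$$
d^u_w(t)=h^{-1}\big(\Phi_w(\Pi^u_t)-\Phi_w(\Pi'^u_t)\big).
$$

This quantity is continuous in $(t,u)\in[0,T]\times L^1$ and depends only on the restriction of $u$ to $[0,t]$. Its initial value $d_w(0)$ does not depend on $u$. Iterating (6) gives, for $s\le t$ and $l\ge1$,

$$
\Big|d^u_w(t)-\sum_{j<l}\int_{s<t_1<\dots<t_j<t}d^u_{u(t_1)\cdots u(t_j)w}(s)\,dt_1\cdots dt_j\Big|
\le\frac{(t-s)^l}{l!}\max_{|w'|=l+|w|}\ \sup_{[s,t]}|d^u_{w'}|.
\tag{8}
$$

**Lemma 11.** *There is $\kappa\ge1$ with the following properties.*

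*(a) $|d^u_w(t)|\le(|w|+2)^{\kappa(|w|+1)}$ for all $d\in\mathcal D$ and all $u,w,t$.*

*(b) For each $l\ge2$, there is a set $\mathcal D_l\subset\mathcal D$ with at most $\exp(l^\kappa)$ elements such that every $d\in\mathcal D$ has some $\tilde d\in\mathcal D_l$ with $\max_{|w|\le l}|d_w(0)-\tilde d_w(0)|\le2^{-l}$.*

*Proof.* Give $\langle f_1\rangle\cdots\langle f_j\rangle$ the degree $\sum_i\deg f_i$. Each of $\mathcal L_0,\mathcal L_1$ maps such a product of degree $r$ to a combination of products of degree at most $r+2$, with coefficients of total absolute value at most $Cr^2$. For $|w|\le l$, it follows that $\Phi_w$ has degree at most $2l+1$ and coefficients of total absolute value at most $C^l(2l+1)^{2l}$.

Let $\mathsf B_l$ be the box of vectors indexed by the monomials of degrees $1,\dots,2l+1$, in which the coordinates of degree $k$ are bounded by $(C_0k)^k$. Its dimension is at most $(2l+2)^7$. On $\mathsf B_l$, the first two derivatives of $\Phi_w$ are bounded by $(l+2)^{C(l+1)}$.

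Let $\mathbf m,\mathbf m'$ be the moment vectors of $\Pi^u_t,\Pi'^u_t$, and let $\mathbf v=(\mathbf m-\mathbf m')/h$. All three lie in $\mathsf B_l$, and

$$
d^u_w(t)=\int_0^1\nabla\Phi_w\big(s\mathbf m+(1-s)\mathbf m'\big)\cdot\mathbf v\,ds .
$$

As a function on $\mathsf B_l^3$, the right side is bounded and Lipschitz, with constants $(l+2)^{C(l+1)}$. This proves (a).

For (b), take $t=0$. Partition $\mathsf B_l^3$ into at most $\exp(Cl^8\log l)$ cells on which each of these functions oscillates by at most $2^{-l}$. Select one element of $\mathcal D$ for each occupied cell. ∎

### 3.2. What one random stimulus detects

**Proposition 12.** *Let $k_0\ge1$. There is $A>0$ and, for almost every $u$, some $\varepsilon_0(u)>0$ such that the following holds. If $d\in\mathcal D$, $0<\varepsilon\le\varepsilon_0(u)$ and $\|d^u_\emptyset\|\le\varepsilon$, then:*

*(a) there is $s\in[0,T]$ with $\max_{|w|\le k_0}|d^u_w(s)|\le\varepsilon(\log\frac1\varepsilon)^A$;*

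*(b) $|d_w(0)|\le\varepsilon^{1/10}(\log\frac1\varepsilon)^{A|w|}$ whenever $|w|\le\log\frac1\varepsilon$.*

We use two classical inequalities for a real polynomial $P$ of total degree at most $r$ on $[0,1]^j$, with supremum norm $|P|_\infty$. Markov's inequality states that $|\partial_iP|_\infty\le2r^2|P|_\infty$. The inequality of Brudnyi and Ganzburg [4] states that $|P|_\infty\le(4j/|E|)^r\sup_E|P|$ for every $E\subset[0,1]^j$ of Lebesgue measure $|E|>0$. In particular,

$$
|P|\ge(8j)^{-r}|P|_\infty\quad\text{on a set of measure at least }\tfrac12 .
\tag{9}
$$

*Proof.* Probabilities in this proof refer to the stimulus.

*Step 1) Reduction to finitely many pairs.* Put $H=4\kappa+4k_0+5$. Let $K$ be a large integer, let $n$ be the power of $2$ in $[K^H,2K^H)$, and set

$$
M=2K+1,\qquad\rho=8/n,\qquad\delta=n^{-2}.
$$

For large $K$, we have $2/n\le T$, $\rho\le1/64$ and $(M+2)^{4\kappa}\le\rho^{-1}$. Lemma 11(a) then gives

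$$
|d^u_w(t)|\le\rho^{-|w|/2},\qquad1\le|w|\le M.
\tag{10}
$$

Let $\tilde d\in\mathcal D_M$ approximate $d$ as in Lemma 11(b). Apply (8) to both, with $s=0$ and $l=M-|w|$. For every $u$, every $t\le2/n$ and $|w|\le k_0$, we obtain

$$
|d^u_w(t)-\tilde d^u_w(t)|\le\mathrm e\,2^{-M}+2\rho^{M/2-k_0}\le2^{-K}.
\tag{11}
$$

Call $d$ *silent* if $\|d^u_\emptyset\|_{2/n}\le2^{1-K}$. By (11), $\tilde d$ is silent whenever $\|d^u_\emptyset\|\le2^{-K}$. In Steps 2) to 4), $d$ is a fixed, nonrandom element of $\mathcal D_M$.

*Step 2) One block of pulses.* Group the $n$ intervals of the window $[1/n,2/n)$ into $\lfloor n/2k\rfloor$ consecutive blocks of $2k$ intervals. Consider a block starting at time $s$, and condition on the lengths of all earlier intervals. The numbers $d^u_w(s)$ are then fixed. The lengths in the block are $\delta v_1,\dots,\delta v_{2k}$, with $v$ uniform on $[0,1]^{2k}$.

For $\alpha\in\mathbb N^{2k}$, let $w(\alpha)$ be the word made of $\alpha_1$ ones, then $\alpha_2$ zeros, then $\alpha_3$ ones, and so on. By (8) with $l=r+1$, the value of $d^u_\emptyset$ at the end of the block equals

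$$
P(v)=\sum_{|\alpha|\le r}d^u_{w(\alpha)}(s)\,\delta^{|\alpha|}\frac{v^\alpha}{\alpha!},
$$

up to an error of at most

$$
\frac{(2k\delta)^{r+1}}{(r+1)!}\max_{|w|=r+1}\|d^u_w\|_{2/n}.
\tag{12}
$$

Every word $w$ with $|w|\le k$ equals $w(\alpha)$ for some $\alpha\in\{0,1\}^{2k}$. If $r\ge k$, then $\partial^\alpha P(0)=d^u_w(s)\delta^{|w|}$, and Markov's inequality gives

$$
|P|_\infty\ge|d^u_w(s)|\Big(\frac\delta{2r^2}\Big)^{|w|},\qquad|w|\le k.
\tag{13}
$$

*Step 3) Short words.* Take $k=k_0$ and $r=2K$. Call a block *active* if, at its starting time $s$,

$$
\max_{|w|\le k_0}|d^u_w(s)|\ge\tau:=2^{3-K}(8K^2n^2)^{k_0}.
$$

For an active block, (13) gives $|P|_\infty\ge2^{3-K}$. By Markov's inequality, $|P|\ge\frac12|P|_\infty$ on a subcube of side $(32k_0K^2)^{-1}$ with a vertex at a maximum point of $|P|$. By (10), the error (12) is at most $\rho^{M/2}\le8^{-M}$.

Thus an active block ends with $|d^u_\emptyset|>2^{1-K}$ with conditional probability at least $(32k_0K^2)^{-2k_0}$. Conditioning block after block, we find

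$$
\mathbb P(d\text{ is silent and all blocks are active})\le\big(1-(32k_0K^2)^{-2k_0}\big)^{\lfloor n/2k_0\rfloor}\le\exp(-K^{\kappa+1}).
\tag{14}
$$

*Step 4) Long words.* Let $\Lambda=\max_{|w|\le M}\rho^{|w|}|d_w(0)|$, attained at a word $w_*$ of length $k$. We claim that

$$
\Lambda^9>2^{1-K}\quad\Longrightarrow\quad\mathbb P(d\text{ is silent})\le\exp(-K^{\kappa+1}).
\tag{15}
$$

If $k=0$, then $|d_\emptyset(0)|=\Lambda>2^{1-K}$, and $d$ is never silent. If $k\ge1$, then (10) gives $\Lambda\le\rho^{k/2}\le8^{-k}$, so $k\le K$.

We first show that the discrepancy persists up to time $2/n=\rho/4$, whatever the stimulus. Set $\bar\Lambda=\max_{|w|\le M}\rho^{|w|}\|d^u_w\|_{\rho/4}$. For $|w|<M$ and $t\le\rho/4$, (6) gives

$$
\rho^{|w|}|d^u_w(t)-d_w(0)|\le\bar\Lambda/4.
$$

Words of length $M$ contribute at most $8^{-M}\le\Lambda$ to $\bar\Lambda$. Hence $\bar\Lambda\le\Lambda+\bar\Lambda/4$, and so

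$$
\bar\Lambda\le2\Lambda,\qquad\rho^k|d^u_{w_*}(t)|\ge\Lambda/2\quad\text{for }t\le2/n .
$$

Now apply Step 2) with this $k$ and with $r=2k$. Put $q=\delta/\rho=\rho/64$. For large $K$, we have $q\le2^{-16}k^{-4}$. By (13) and (9), with conditional probability at least $\frac12$,

$$
|P(v)|\ge\frac\Lambda2\Big(\frac q{8k^2}\Big)^k(16k)^{-2k}=\frac\Lambda2\Big(\frac q{2^{11}k^4}\Big)^k\ge\frac{32^k}2\,\Lambda q^{2k}.
$$

The error (12) is at most

$$
2\Lambda\frac{(2kq)^{2k+1}}{(2k+1)!}\le2q\,\mathrm e^{2k}\Lambda q^{2k}\le8^k\Lambda q^{2k}.
$$

Moreover $q\ge\rho^2$, so $q^{2k}\ge\rho^{4k}\ge\Lambda^8$. Each block therefore ends with $|d^u_\emptyset|\ge\Lambda q^{2k}\ge\Lambda^9>2^{1-K}$, with conditional probability at least $\frac12$. There are at least $\lfloor n/2K\rfloor$ blocks, and (15) follows.

*Step 5) Conclusion.* The series $\sum_K\exp((2K+1)^\kappa-K^{\kappa+1})$ converges. By (14), (15) and the Borel–Cantelli lemma, the following holds almost surely for all large $K$: every silent element of $\mathcal D_M$ has an inactive block and satisfies $\Lambda\le2^{(1-K)/9}$.

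Let $d\in\mathcal D$ satisfy $\|d^u_\emptyset\|\le\varepsilon$, and take $K=\lfloor\log_2(1/\varepsilon)\rfloor$. Then $\tilde d$ is silent. At the starting time $s$ of an inactive block of $\tilde d$, (11) gives

$$
\max_{|w|\le k_0}|d^u_w(s)|\le\tau+2^{-K}.
$$

In addition, $|d_w(0)|\le2^{-M}+2^{(1-K)/9}n^{|w|}$ for $|w|\le M$. Since $n\le2K^H$, these two bounds give (a) and (b). ∎

### 3.3. Proof of Theorem 3

It suffices to treat the countably many cases in which $R$ and $1/T$ are integers. Apply Proposition 12(b) to $(\Pi,\Pi',1)$ and let $\varepsilon\to0$. This gives $\Phi_w(\Pi)=\Phi_w(\Pi')$ for every $w$. By Lemma 10, $\zeta$ has the same moments under $\Pi$ and $\Pi'$. Sub-Gaussian laws are determined by their moments, and $\xi\mapsto\zeta$ is injective. Hence $\Pi=\Pi'$. ∎

### 3.4. Proof of Theorem 4

All left-hand sides are bounded, so we may assume that $\varepsilon$ is smaller than a threshold depending on $u$. Write $\ell=\log(1/\varepsilon)$.

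*Step 1) Proof of (i).* By Lemma 10, $\langle p\rangle$ is a constant plus a linear combination of the $\Phi_w$ with $|w|\le k_0$, for some $k_0$. Parameters do not change in time, so

$$
\Pi(p)-\Pi'(p)=\Pi_s(p)-\Pi'_s(p)\qquad\text{for every }s.
$$

Take the time $s$ given by Proposition 12(a) for $d=(\Pi,\Pi',1)$. This proves the first bound. The second follows by taking $p=\zeta_3,\dots,\zeta_7$.

*Step 2) Proof of (ii).* By Lemma 10 and Proposition 12(b), there is a nonrandom $C_1$ such that $|\Pi(\zeta^\alpha)-\Pi'(\zeta^\alpha)|\le\varepsilon^{1/10}\ell^{C_1|\alpha|}$ for $|\alpha|\le\ell/C_1$. Consequently,

$$
|\Pi(\zeta^\alpha)-\Pi'(\zeta^\alpha)|\le\varepsilon^{1/20}\qquad\text{for }|\alpha|\le k:=\Big\lfloor\frac\ell{20C_1\log\ell}\Big\rfloor .
\tag{16}
$$

Let $f$ be $1$-Lipschitz on $[-R^3,R^3]^7$, with $f(0)=0$. By Jackson's theorem, $f$ is uniformly within $C/k$ of a polynomial of total degree at most $k$. This polynomial is bounded by $C$ on the cube. Expanding it in products of Chebyshev polynomials shows that its monomial coefficients have total absolute value at most $C^k$. Kantorovich duality then gives

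$$
\mathcal W_1(\Pi,\Pi')\le C/k+C^k\varepsilon^{1/20}.
$$

Since $C^k=\varepsilon^{-o(1)}$, this proves (ii).

*Step 3) Proof of (iii).* We work in $\mathcal P_{2R^2}$. For $\vartheta\ne\vartheta'$, Lemma 9(b) shows that $d=(\Pi_\vartheta,\Pi_{\vartheta'},C|\vartheta-\vartheta'|)$ lies in $\mathcal D$. The means of $\zeta_2,\dots,\zeta_7$ under $\Pi_\vartheta$ are

$$
\mu_0(y)-I,\quad c,\quad(a-bI)c,\quad bc,\quad\sigma^2,\quad\lambda\sigma^2,
$$

and $\vartheta$ is a Lipschitz function of them. By Lemma 10, some word of length at most $C$ therefore satisfies $|d_w(0)|\ge1/C$.

Choose $\varepsilon_1\le\varepsilon_0(u)$, independent of $\vartheta$ and $\vartheta'$, so small that this is incompatible with the conclusion of Proposition 12(b) at $\varepsilon=\varepsilon_1$. Then $\|d^u_\emptyset\|>\varepsilon_1$, which is (iii).

*Step 4) A change of measure.* For (iv), we shift the solution along a controlled path, as in Guillin and Wang [10]. Fix $\theta=\theta(\Pi)$ and $g=\eta u+\lambda m^\Pi$, and let $Z^z$ solve (3) from $z$. Write $Z=Z^{z_0}$, where $z_0\in[-R,R]^2$. Time integrals below are over $[0,t_0]$.

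Apply Itô's formula to $X^4/4$, and use $\|Y\|_{t_0}\le C(1+\int|X|)$ and Young's inequality. This gives

$$
\tfrac16\int X^6\le C+\sigma\int X^3\,dB.
$$

The stochastic exponential of $(6\sigma)^{-1}\int X^3dB$ has mean at most one, so

$$
\mathbb E\exp\Big(\frac1{72R^2}\int X^6\Big)\le C.
\tag{17}
$$

For $z,z'\in\mathbb R^2$, choose a path $\psi=(\psi_1,\psi_2)$ from $z$ at time $0$ to $z'$ at time $t_0$, linear in $(z,z')$, with $\dot\psi_2=c\psi_1-b\psi_2$. Since $c\ge1/R$, we may take a Hermite cubic for $\psi_2$ and solve for $\psi_1$. Then $Z+\psi$ solves (3) from $z_0+z$, driven by $B+\int_0^\cdot v$, where

$$
\sigma v=\dot\psi_1-(1-\lambda)\psi_1+\psi_2+X^2\psi_1+X\psi_1^2+\tfrac13\psi_1^3 .
$$

Novikov's condition holds by (17). Girsanov's theorem gives

$$
\mathbb E\,\varphi(Z^{z_0+z}_{t_0})=\mathbb E\big[\varphi(Z_{t_0}+z')\,\mathcal E\big],\qquad\mathcal E=\exp\Big(-\int v\,dB-\tfrac12\int v^2\Big).
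\tag{18}
$$

*Step 5) Proof of (iv).* First take $z=0$ and $|z'|\le1$. By Pinsker's inequality, $\mathbb E|\mathcal E-1|\le(\mathbb E\int v^2)^{1/2}\le C|z'|$. Hence translating $\mu_{t_0}$ by $z'$ changes it by at most $C|z'|$ in total variation, and the same holds for $\mu'_{t_0}$. Both measures therefore have densities. Convolution with a smooth kernel of width $r\le1$ bounds their $L^1$ distance by $Cr+Cr^{-1}\mathcal W_1(\mu_{t_0},\mu'_{t_0})$. Thus

$$
\|\mu_{t_0}-\mu'_{t_0}\|_{L^1}\le C\,\mathcal W_1(\mu_{t_0},\mu'_{t_0})^{1/2}.
\tag{19}
$$

Next take $z_0=z'=0$ and a $1$-Lipschitz $\varphi$ with $\varphi(0)=0$. Put $F(z)=\mathbb E\varphi(Z^z_{t_0})$. The variable $\mathcal E$ is the exponential of a polynomial in $z$, so it is defined for $z\in\mathbb C^2$. By Young's inequality, $10|v|^2\le X^6/(72R^2)+C(1+|z|^6)$. The Cauchy–Schwarz inequality and (17) give

$$
\mathbb E|\mathcal E|^2\le\Big(\mathbb E\exp\Big(10\int|v|^2\Big)\Big)^{1/2}\le C\mathrm e^{C|z|^6}.
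$$

By (18), $F$ extends to an entire function with $|F(z)|\le C\mathrm e^{C|z|^6}$. Cauchy's estimate at radius $j^{1/6}$ bounds its Taylor coefficients of order $j\ge1$ by $C^jj^{-j/6}$. Using (16) and $k\log k\sim\ell/(20C_1)$, we get

$$
|\Pi(F)-\Pi'(F)|\le C\varepsilon^{1/20}+\sum_{j>k}C^jj^{-j/6}\le C\varepsilon^{2\gamma}
$$

for some nonrandom $\gamma\in(0,1/40]$.

Finally, replace $(\theta,g)$ by the corresponding quantities for $\Pi'$. By (5), this changes $F$ on $[-R,R]^2$ by at most $C(|\theta(\Pi)-\theta(\Pi')|+\varepsilon)$. Together with (i), this gives $\mathcal W_1(\mu_{t_0},\mu'_{t_0})\le C_u\varepsilon^{2\gamma}$, and (19) proves (iv). ∎

### 3.5. Proof of Theorem 5

Let $\varepsilon_N=\max(\|m^{\widehat\Pi_N}-m^\Pi\|,N^{-1/2})$. By construction,

$$
\|m^{\widehat\Pi_N}-m^\Pi\|\le2\|V^N-m^\Pi\|+N^{-1}.
$$

Lemma 9(c) then gives $\mathbb E\,\varepsilon_N\le CN^{-1/2}$, uniformly over the model.

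All losses are bounded, and $\mathbb P(\varepsilon_N>1/16)\le CN^{-1/2}$. Outside this event, apply Theorem 4 with $\varepsilon=\varepsilon_N$. Parts (i) and (iii) give the parameter bounds, because $\log(1/\varepsilon_N)\le\log N$. Part (iv) and Jensen's inequality give the density bound. Part (ii) gives the Wasserstein bound, because $\mathbb P(\varepsilon_N>N^{-1/4})\le CN^{-1/4}$. ∎

### 3.6. Proof of Theorem 6

*Step 1)* Fix $b,c,\lambda,\sigma$ and take $I=0$. Let $\omega_i$ denote either $Y^i_0$ or $a_i$, and put $\phi(t)=\mathrm e^{-bt}$ or $\phi(t)=\int_0^t\mathrm e^{-bs}ds$ accordingly. Subtracting $\omega_i\phi$ from $Y^i$ shows that the potentials are those of the system with all $\omega_i=0$, driven by

$$
W^i=B^i-\sigma^{-1}\omega_i\int_0^\cdot\phi .
$$

If only the law of $\omega_i$ is varied, it therefore suffices to compare the laws of the i.i.d. paths $W^i$.

Put $r=\|\phi\|_{L^2}/\sigma$. By the Cameron–Martin formula, the law of $W^i$ given $\omega_i=\omega$ has the density

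$$
\exp\big(r\omega G-\tfrac12r^2\omega^2\big)=\sum_{j\ge0}\frac{(r\omega)^j}{j!}H_j(G)
\tag{20}
$$

with respect to Wiener measure. Under that measure, $G=-\int_0^T\phi\,dW/\|\phi\|_{L^2}$ is standard normal, and the Hermite polynomials $H_j(G)$ are orthogonal with squared norms $j!$.

*Step 2)* Compare $a=0$ with $a=N^{-1/2}/(1+r)$. The relative entropy between the two laws of $(W^1,\dots,W^N)$ is at most $\frac12$, so their total variation distance is at most $\frac12$. Le Cam's two-point lemma gives the bounds of order $N^{-1/2}$.

*Step 3)* Let $J$ be uniform on $\{0,\dots,k-1\}$. Let $\nu$ and $\nu'$ be the laws of $\cos(2\pi J/k)$ and $\cos(\pi(2J+1)/k)$. Their moments of order less than $k$ agree. For large $k$, a fixed proportion of the mass of $\nu'$ lies at distance at least $1/(Ck)$ from the support of $\nu$. Hence $\mathcal W_1(\nu,\nu')\ge1/(Ck)$.

Give $\omega_i$ the law $\nu$ or $\nu'$, and set the other two of the coordinates $x,y,a$ to zero. By (20), the two densities of $W^i$ differ in $L^2$ by at most

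$$
2\Big(\sum_{j\ge k}\frac{r^{2j}}{j!}\Big)^{1/2}\le\frac{2\mathrm e^{r^2/2}r^k}{\sqrt{k!}}.
$$

For $k=\lceil3\log N/\log\log N\rceil$ and large $N$, this is at most $1/N$. The two product laws are then within $\frac12$ in total variation, and Le Cam's lemma applies. The choice $\omega_i=Y^i_0$ gives the bound over $\mathcal K^{\rm hom}_R$. The choice $\omega_i=a_i$ gives the bound for the $\theta$-marginal. ∎

### 3.7. Proof of Proposition 7

Take $x=y=b=\lambda=0$ and $c=\sigma=1$, so that only $a$ is random. Then $m^\Pi_t=\int F_t(a)\,d\Pi$, where $F_t(a)$ is the mean potential of an uncoupled neuron. By (4) and (20), for all $a\in\mathbb R$,

$$
|F_t(a)|\le C(1+|a|),\qquad F_t(a)=\sum_{j\ge0}f_j(t)a^j,\qquad|f_j(t)|\le\frac{Cr^j}{\sqrt{j!}} .
$$

Let $L$ be a large integer and $k=L^3$. Lagrange interpolation at $k+1$ equally spaced points of $[-1,1]$ gives a signed measure $\nu$ on these points such that

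$$
\int P\,d\nu=\frac{P(L)+P(-L)-2P(0)}{2L^2}\qquad\text{whenever }\deg P\le k.
$$

In particular, $\int d\nu=0$ and $\int a^2d\nu=1$. On $[-L,L]$, the absolute values of the Lagrange basis polynomials sum to at most $(L+1)^kk^k/k!$. Hence the total variation norm of $\nu$ satisfies $1\le|\nu|\le(4L)^k$.

Apply the identity to the Taylor polynomial of $F_t$ of degree $k$. The remainders contribute at most $(CL/\sqrt k)^k=(C/\sqrt L)^k$ to either side. The linear growth of $F_t$ therefore gives

$$
\sup_{t\le T}\Big|\int F_t\,d\nu\Big|\le C/L.
$$

Under $\Pi$ and $\Pi'$, let $a$ have the laws $2\nu_+/|\nu|$ and $2\nu_-/|\nu|$. Then

$$
\|m^\Pi-m^{\Pi'}\|\le\varepsilon:=\frac{2C}{L|\nu|},\qquad\Pi(p)-\Pi'(p)=\frac2{|\nu|}=\frac{L\varepsilon}C .
$$

As $L\to\infty$, we have $\varepsilon\to0$, and $\log(1/\varepsilon)\le L^4$ for large $L$. ∎
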